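\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\TT{{\mathbb T}}
\def\QQ{{\mathbb Q}}
\def\M{{\mathcal M}}
\def\W{{\mathcal W}}
\def\ii{{\mathrm i}}
\def\Id{{\mathrm{Id}}}
\def\ba{{\mathbf a}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bn{{\mathbf m}}
\def\bs{{\mathbf s}}
\def\be{{\mathbf e}}

\title[Cycles and chaos under relative performance criteria]{Cycles and chaos in consumption and investment games with running relative wealth concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

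\begin{abstract}
We study the consumption and investment game of Lacker and Soret with one added term, a running utility of relative wealth. There is still a unique equilibrium with constant investment and continuous deterministic consumption rates, and its portfolios are unchanged. Without the added term, or without competition, every consumption rate is monotone in time. With both, we show that the dynamics are approximately universal. Given a smooth inward-pointing vector field on a ball, we construct a game in which, on an attracting invariant manifold, average consumption carries oscillations whose squared amplitudes follow that field to any prescribed $C^1$ accuracy. This yields stable cycles and positive entropy, also in the mean field game. The construction uses large populations with very small or very large risk tolerance. Cycles alone require three competitive agents, and three suffice, with arbitrarily weak competition, in the presence of non-competitive investors.
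\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how much of the equilibrium theory of Lacker and Soret \cite{LS} survives when agents care about their relative wealth during the whole investment period. In the game of \cite{LS}, which builds on \cite{LZ}, each of $n$ agents trades a lognormal stock and derives CRRA utility from relative consumption and relative terminal wealth. There is a unique \emph{strong} equilibrium, meaning one with constant portfolios and continuous deterministic consumption rates. Its structure is very simple: however heterogeneous the population, each consumption rate solves its own scalar logistic equation. The rate is therefore monotone in time, and it has the turnpike property of converging as the horizon recedes. We keep the market, the strategies and the equilibrium concept. We only add to the objective of agent $i$ the time integral of her utility of relative wealth, with a weight $k_i\ge0$.

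Existence, uniqueness and the form of the portfolios all extend to this model (Theorem \ref{th:eq}). The description of consumption does not. Our main result, Theorem \ref{th:main}, shows that any smooth inward-pointing vector field on a ball, in any dimension, approximately governs the amplitudes of consumption cycles in some game, on an attracting invariant manifold. Thus the turnpike property can fail for an open set of terminal wealth weights, and consumption can be chaotic as a function of the time to the horizon. All coefficients in these examples are constant, there is no discounting, and the strong equilibrium is unique for every horizon. The examples need many agents and extreme risk tolerances. Periodic consumption needs much less: Theorem \ref{th:three} shows that the least number of competitive agents for which it occurs is exactly three, and that their competition may be arbitrarily weak.

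There are two reasons to consider the added term. First, fund managers are ranked continually, and households enjoy the status that wealth confers while they hold it; see Bakshi and Chen \cite{BC}. Second, the term arises from the original objective of \cite{LS} when the horizon is exponentially distributed, as in Merton \cite{Merton}. We use this in Corollary \ref{co:random} to show that, with such a horizon and no other change, the game of \cite{LS} can have a continuum of strong equilibria.

The model of \cite{LS} has been extended in many directions. Fu \cite{Fu} proved uniqueness of the mean field equilibrium in a class of bounded strategies, and obtained consumption from a Riccati equation when the coefficients are deterministic. Other works treat forward utilities \cite{dRP}, Epstein--Zin preferences \cite{DRS,FH}, jumps \cite{JLWZ} and model uncertainty \cite{DLW}. With habit formation, Liang and Zhang \cite{LiangZhang} observed hump-shaped consumption numerically. We know of no earlier example of persistent oscillation in this family of games. Cycles and chaos are classical in optimal growth theory \cite{BN,BM}, including discrete-time models with wealth effects \cite{MM}. There the capital stock is the oscillating state of a single planner, whereas here wealth scales out and a single agent cannot oscillate. Oscillating solutions of other mean field games were constructed by Cirant \cite{Cirant}.

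Our argument belongs to the method of realization of vector fields. The idea of placing eigenvalues on the imaginary axis through a rank-one coupling, and then prescribing the dynamics on an invariant manifold, comes from Fiedler and Pol\'a\v{c}ik \cite{FP}. See also \cite{DP}, the Lotka--Volterra examples of \cite{KV}, and \cite{SDJ} for finite horizon response maps. The difficulty here is that no nonlinearity can be chosen freely. Each agent contributes an exponential with a few constants, and in our construction the agents interact through a single scalar. The main new step is Lemma \ref{le:dense}, which shows that the averaged responses of such agents nevertheless span a dense set of vector fields.

Section \ref{se:n} states and proves the results for $n$ agents. Section \ref{se:mfg} transfers them to the mean field game, and Section \ref{se:disc} discusses their meaning and their limits.

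\section{The $n$-agent game}\label{se:n}

Let $n\ge2$, and let $B,W^1,\dots,W^n$ be independent Brownian motions. A strategy for agent $i$ is a progressively measurable $\R\times(0,\infty)$-valued process $(\pi^i,c^i)$, called admissible if $\E\int_0^T((\pi^i_t)^2+(c^i_t)^2)dt<\infty$. Her wealth solves
\begin{equation}\label{eq:wealth}
dX^i_t=\pi^i_tX^i_t(\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t)-c^i_tX^i_t\,dt,\qquad X^i_0>0,
\end{equation}
where $\mu_i>0$, $\sigma_i,\nu_i\ge0$ and $\sigma_i+\nu_i>0$. A bar denotes the geometric average over the $n$ agents, and a hat denotes the arithmetic average. Let $U(x;\delta)=x^{1-1/\delta}/(1-1/\delta)$ for $\delta\ne1$, and $U(x;1)=\log x$. With $Z^i_t=X^i_t\overline X_t^{-\theta_i}$, agent $i$ maximizes
\begin{equation}\label{eq:J}
J_i=\E\left[\int_0^T\Big(U\big(c^i_t\,\overline c_t^{\,-\theta_i}Z^i_t;\delta_i\big)+k_iU(Z^i_t;\delta_i)\Big)dt+\epsilon_iU(Z^i_T;\delta_i)\right].
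\end{equation}
Here $\delta_i>0$ is her risk tolerance, $\theta_i\in[0,1]$ is her competition weight, $\epsilon_i>0$, and $k_i\ge0$. The game of \cite{LS} is the case $k_1=\dots=k_n=0$.

\begin{definition}
A \emph{strong equilibrium} is a profile in which each $\pi^i$ is a deterministic constant, each $c^i$ is deterministic and continuous, and no agent can increase her payoff by switching to any other admissible strategy.
\end{definition}

Products, quotients and functions of vectors are taken componentwise. Put
\[
p_i=1-1/\delta_i,\qquad \kappa_i=\theta_i(\delta_i-1),\qquad (Ax)_i=x_i+\kappa_i\widehat x .
\]
Since $\kappa_i>-1$, the matrix $A$ is invertible, and $(A^{-1}x)_i=x_i-\kappa_i\widehat x/(1+\widehat\kappa)$. We call agent $i$ \emph{competitive} if $\kappa_i\neq0$. The equilibrium portfolios of \cite{LS,LZ} form the unique solution of
\begin{equation}\label{eq:pi}
\big(\sigma_i^2+\nu_i^2(1+\kappa_i/n)\big)\pi_i+\kappa_i\sigma_i\,\widehat{\sigma\pi}=\delta_i\mu_i,\qquad i=1,\dots,n.
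\end{equation}
Let $\varsigma_i\in\R^{n+1}$ be the volatility vector of stock $i$, and define
\begin{equation}\label{eq:b}
\begin{gathered}
g_i=\pi_i\mu_i-\tfrac12\pi_i^2|\varsigma_i|^2,\qquad v_i=\pi_i\varsigma_i-\theta_i\widehat{\pi\varsigma},\\
\rho_i=p_i(g_i-\theta_i\widehat g)+\tfrac12p_i^2|v_i|^2,\qquad b_i=-\delta_i\rho_i .
\end{gathered}
\end{equation}

\begin{theorem}\label{th:eq}
For every $T>0$ there is a unique strong equilibrium. Its portfolios solve \eqref{eq:pi}, and its consumption rates are $c_t=e^{x(T-t)}$, where $x$ solves
\begin{equation}\label{eq:ode}
A\dot x=b-Ae^{x}-\delta k\,e^{Ax/\delta},\qquad Ax(0)=-\delta\log\epsilon .
\end{equation}
This solution exists on $[0,\infty)$, and $e^x$ is bounded.
\end{theorem}

Dots denote derivatives in the time to the horizon, $\tau=T-t$. If $k=0$, then \eqref{eq:ode} reads $\dot x=A^{-1}b-e^x$, which gives the formulas of \cite{LS}. If no agent is competitive, or if all agents are identical, it again reduces to scalar autonomous equations. In these three cases every consumption rate is monotone and converges as $\tau\to\infty$.

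Our examples have two kinds of agents. The \emph{passive} agents, if any, have $\theta_i=k_i=0$, $b_i>0$ and $\epsilon_i=b_i^{-1/\delta_i}$. They are Merton investors who consume at the constant rate $b_i$. The $n_0$ \emph{active} agents fall into $N$ types, and agents of one type share all parameters. Then \eqref{eq:ode} restricts to an autonomous system on $\R^N$, which we call the \emph{consumption flow}. The terminal weights $\epsilon_i$ of the active types enter only through the initial point, and every initial point arises from exactly one choice of them.

The main result is the following. We write $\TT=\R/2\pi\mathbb Z$, and we note that $\widehat x=\log\overline c$.

\begin{theorem}\label{th:main}
Let $K\subset(0,\infty)^d$ be a closed ball, and let $V$ be a smooth vector field on $\R^d$ that points strictly into $K$ along $\partial K$. Let $\omega_1,\dots,\omega_d>0$ be algebraically independent over $\QQ$, and let $\eta>0$. Then there is a game whose consumption flow has a forward invariant $C^1$ submanifold $\M$, with coordinates $(I,\varphi)\in K\times\TT^d$, such that:
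\begin{enumerate}[(1)]
\item $\M$ attracts all orbits starting in some neighborhood of it in $\R^N$.
\item For some $h>0$, the flow on $\M$ is
\[
\dot I=h\big(V(I)+R(I,\varphi)\big),\qquad \dot\varphi=\omega+S(I,\varphi),\qquad \|R\|_{C^1}+\|S\|_{C^1}<\eta .
\]
\item For some constants $C_0$ and $C_1\ne0$, we have on $\M$
\[
\Big|\frac{\log\overline c-C_0}{C_1}-\sum_{l=1}^d\omega_l\sqrt{I_l}\,\sin\varphi_l\Big|<\eta .
\]
\end{enumerate}
All stocks have $\sigma_i=1$ and $\nu_i=0$, and all active agents have the same pair $(\delta,\theta)$. Moreover, we may require either one of the following:
\begin{enumerate}[(a)]
\item $\delta<1$, and there are no passive agents;
\item $\delta>1$, and $\theta$ is any prescribed number in $(0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:chaos}
In each of the cases (a) and (b), the following hold.
\begin{enumerate}[(i)]
\item There is a game whose consumption flow has a nonconstant periodic orbit attracting an open set. For the corresponding open set of terminal weights of the active types, the average consumption rate at time $0$ has no limit as $T\to\infty$.
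\item There is a game whose consumption flow has positive topological entropy on $\M$.
\end{enumerate}
\end{corollary}

For cycles alone, we can determine how many competitors are needed.

\begin{theorem}\label{th:three}
If at most two agents are competitive, the differential equation in \eqref{eq:ode} has no nonconstant periodic solution. Conversely, fix any three pairs $(\delta_i,\theta_i)$ with
\[
\kappa_1\kappa_3>0>\kappa_1\kappa_2,\qquad|\kappa_2|<|\kappa_1| .
\]
For all large $n$, there is a game with three active agents having these parameters, and $n-3$ passive agents, whose consumption flow has a nonconstant periodic orbit.
\end{theorem}

The condition involves only signs and a ratio. So the $\theta_i$ may be arbitrarily small, and the $\delta_i$ arbitrarily close to $1$.

\begin{proof}[Proof of Theorem \ref{th:eq}]
Fix an agent $i$, and suppose that the others use constant portfolios and continuous deterministic consumption rates. Drop the index $i$ from her parameters, and put $\tilde p=p(1-\theta/n)<1$.

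\medskip\noindent\textbf{The best response:}
Let $\pi_i$ solve the $i$th equation of \eqref{eq:pi}, in which its total coefficient is positive. With the notation \eqref{eq:b} for the resulting profile, this equation says that
\begin{equation}\label{eq:foc}
\mu-\pi_i|\varsigma|^2+p\,v\cdot\varsigma=0 .
\end{equation}
Define $f>0$ and $c_i$ by
\begin{equation}\label{eq:f}
f=c_i^{\,p-1}\,\overline c^{\,-\theta p},\qquad -f'=\big(\rho-p(c_i-\theta\widehat c)+c_i\big)f+k,\qquad f(T)=\epsilon .
\end{equation}
The first equation gives $c_i=a_1(t)f^{-1/(1-\tilde p)}$, with $a_1$ positive and continuous. The second becomes $-f'=a_0(t)f+(1-\tilde p)a_1(t)f^{1-1/(1-\tilde p)}+k$, with $a_0$ continuous. Solving backward from $T$, we see that $f$ stays bounded away from zero. The right side then grows at most linearly, so there is a unique positive solution on $[0,T]$.

Let $X$ and $Z$ correspond to $(\pi_i,c_i)$, and set $r=k/f$ and $\Xi=fZ^p$. By It\^o's formula, $\Xi$ has volatility vector $pv$ and drift rate $-(c_i+r)$. Let $(\tilde\pi,\tilde c)$ be any admissible strategy, with wealth $\tilde X$, and put $Q=\tilde X/X$. Then $Q$ has volatility vector $(\tilde\pi-\pi_i)\varsigma$ and drift rate $c_i-\tilde c+(\tilde\pi-\pi_i)(\mu-\pi_i|\varsigma|^2)$. By \eqref{eq:foc},
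\[
\Xi_tQ_t+\int_0^t(\tilde c_s+r_s)\Xi_sQ_s\,ds
\]
is a nonnegative local martingale. It is a martingale when $(\tilde\pi,\tilde c)=(\pi_i,c_i)$, because the coefficients are then bounded.

Each utility in \eqref{eq:J} is strictly concave in the agent's own consumption amount or own wealth. By \eqref{eq:f}, the three marginal utilities at the candidate are $1-\theta/n$ times $\Xi/X$, $r\Xi/X$ and $\Xi_T/X_T$. This includes the case $p=0$. The gain from deviating is therefore at most
\begin{equation}\label{eq:gain}
\Big(1-\frac\theta n\Big)\E\left[\int_0^T\Xi_t\big((\tilde c_t+r_t)Q_t-(c_i(t)+r_t)\big)dt+\Xi_T(Q_T-1)\right]\le0 .
\end{equation}
Zero gain forces $Q_T=1$ and $\tilde cQ=c_i$ almost everywhere. If $\tilde\pi$ is constant and $\tilde c$ is deterministic and continuous, the first identity gives $\tilde\pi=\pi_i$. Integrating the second, in the form $\tilde c\,e^{-\int\tilde c}=c_ie^{-\int c_i}$, then gives $\tilde c=c_i$.

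Thus the strong equilibria are exactly the profiles satisfying \eqref{eq:pi} and \eqref{eq:f} for all $i$. Put $x(\tau)=\log c_{T-\tau}$. The first equation of \eqref{eq:f} reads $\delta\log f=-Ax$, and the other two become \eqref{eq:ode}.

\medskip\noindent\textbf{Global existence:}
Let $c=e^x$ and $y=\delta ke^{Ax/\delta}\ge0$. Then
\[
\frac{d}{d\tau}\log c_i\le(A^{-1}b)_i+\frac{\kappa_i^+\,\widehat y}{1+\widehat\kappa}-c_i,\qquad
\delta_i\frac{d}{d\tau}\log y_i\le b_i+\kappa_i^-\,\widehat c-y_i ,
\]
where the second inequality is needed only if $k_i>0$. Let $C$ and $Y$ be the maxima of $\widehat c$ and $\widehat y$ on an interval of existence $[0,\tau]$. Let $\kappa_\pm$ be the averages of the positive and negative parts $\kappa_i^\pm$. Comparison with logistic equations, followed by averaging, gives
\[
C\le L+\frac{\kappa_+}{1+\widehat\kappa}\,Y,\qquad Y\le L+\kappa_-C,
\]
with $L$ independent of $\tau$. Since $1+\widehat\kappa-\kappa_+\kappa_-=(1+\kappa_+)(1-\kappa_-)>0$, both $C$ and $Y$ are bounded independently of $\tau$. So $\dot x$ is bounded, and the unique local solution is global.
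\end{proof}

\noindent\textbf{Prescribing a rest point.}
All examples below have $\sigma_i=1$ and $\nu_i=0$. Then \eqref{eq:foc} gives $p_iv_i=\pi_i-\mu_i$, where $v_i$ is identified with its $B$-component. Hence \eqref{eq:pi} and \eqref{eq:b} become
\begin{equation}\label{eq:market}
A\pi=\delta\mu,\qquad g=\pi\mu-\tfrac12\pi^2,\qquad b=Ag-\tfrac12\delta\mu^2 .
\end{equation}
Given $c,r\in(0,\infty)^N$, let $x^*\in\R^n$ equal $\log c$ on the active agents and $\log b_i$ on the passive ones. We say that the game is \emph{centered at} $(c,r)$ if
\begin{equation}\label{eq:center}
b_i=(Ae^{x^*})_i+\delta_ir_i,\qquad k_i=r_ie^{-(Ax^*)_i/\delta_i}\qquad\text{for all active }i.
\end{equation}
In that case $w=x-x^*$, which vanishes on the passive agents, solves
\begin{equation}\label{eq:dev}
A\dot w=-A\big[c(e^w-1)\big]-\delta r\big(e^{Aw/\delta}-1\big).
\end{equation}
Here $A$ is restricted to the vectors that vanish on passive agents and are constant on types. The second condition in \eqref{eq:center} merely defines $k$. The next lemma shows that passive agents allow us to meet the first.

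\begin{lemma}\label{le:passive}
Fix $(\delta_i,\theta_i)$ with $\kappa_i\ne0$ for the active agents $i\le n_0$. Suppose that $n\ge6n_0$ and $n>\sum_{i\le n_0}(3+2\kappa_i^+)^{1/2}$. Let $\tilde b_i\in\R$ be constant on types. Then there are drifts $\mu_i>0$, constant on types, and $n-n_0$ identical passive agents, with risk tolerance $\delta_*<1$ and consumption rate $c_*$, such that
\[
b_i=\tilde b_i+\kappa_i(1-n_0/n)c_*,\qquad i\le n_0 .
\]
In particular, the game can be centered at any $(c,r)$.
\end{lemma}

\begin{proof}
Let $a_i=(\theta_i^2+\delta_i\theta_i(2-\theta_i))^{1/2}$, so that $\theta_i<a_i\le(3+2\kappa_i^+)^{1/2}$. For large $P$ and $i\le n_0$, put
\[
\pi_i=\Big(a_i^2P^2+\frac{2\delta_i\tilde b_i}{1-\delta_i}\Big)^{1/2},\qquad \mu_i=\frac{\pi_i+\kappa_iP}{\delta_i}.
\]
Since $(1-\delta_i)a_i^2=\kappa_i^2-2\delta_i\kappa_i$, we have
\begin{equation}\label{eq:pas}
g_i-\tfrac12\delta_i\mu_i^2=\frac{(1-\delta_i)\pi_i^2-\kappa_i^2P^2}{2\delta_i}=\tilde b_i-\kappa_iP^2 .
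\end{equation}
As $P\to\infty$, we have $\pi_i/P\to a_i$ and $\mu_i/P\to\theta_i+\theta_i(2-\theta_i)/(a_i+\theta_i)\in(0,3/2]$. So for large $P$ we have $\mu_i>0$, $g_i\le\mu_i^2/2\le2P^2$, and $\sum_{i\le n_0}\pi_i<nP$. For the passive agents take
\[
\pi_*=\frac{nP-\sum_{i\le n_0}\pi_i}{n-n_0},\qquad
\delta_*=\frac{(n-n_0)\pi_*^2}{2(nP^2-\sum_{i\le n_0}g_i)},\qquad \mu_*=\frac{\pi_*}{\delta_*}.
\]
Then $0<\delta_*\le n^2/(2(n-n_0)(n-2n_0))<1$. Thus $c_*=\frac12\delta_*(1-\delta_*)\mu_*^2>0$, and $g_*-c_*=\pi_*^2/(2\delta_*)$. By construction, $\widehat\pi=P$ and $\widehat g=P^2+(1-n_0/n)c_*$. Hence $A\pi=\delta\mu$, and the formula for $b_i$ follows from \eqref{eq:market} and \eqref{eq:pas}. To center the game, take $\tilde b_i=c_i+\frac{\kappa_i}{n}\sum_{j\le n_0}c_j+\delta_ir_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
If $\kappa_i=0$, then $x_i$ solves a scalar autonomous equation, so it is constant along a periodic solution. The remaining coordinates solve a system with Jacobian
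\begin{equation}\label{eq:jac}
-\operatorname{diag}(c)-A^{-1}\operatorname{diag}(r)A,\qquad c=e^x,\quad r=ke^{Ax/\delta},
\end{equation}
where the matrices are restricted to the competitive agents. The trace is $-\sum_i(c_i+r_i)<0$. Periodic orbits are impossible in dimension one, and Bendixson's criterion excludes them in dimension two.

For the converse, by Lemma \ref{le:passive} it suffices to find $c,r\in(0,\infty)^3$ for which \eqref{eq:dev} has a nonconstant periodic orbit. Its linearization at $0$ is the matrix \eqref{eq:jac}. The matrix $A(s+\operatorname{diag}(c))+\operatorname{diag}(r)A$ is the sum of $\operatorname{diag}(s+c+r)$ and the matrix with entries $\kappa_i(s+c_j+r_i)/n$, which has rank at most two. Expanding its determinant and dividing by $\det A=1+\widehat\kappa$, we find the characteristic polynomial
\[
\prod_{i=1}^3(s+c_i+r_i)-\sum_{i<j}a_{ij}(c_i-c_j)(r_i-r_j)(s+c_l+r_l),\qquad a_{ij}=\frac{\kappa_i\kappa_j}{n^2(1+\widehat\kappa)},
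\]
where $\{i,j,l\}=\{1,2,3\}$. By hypothesis, $a_{12},a_{23}<0$ and $a_{13}>|a_{23}|$.

Evaluate at $c=r=(t,0,1)$. The constant coefficient is $2t(|a_{12}|t+|a_{23}|)$, and the coefficient of $s$ is
\[
4t+|a_{12}|t^2+|a_{23}|-a_{13}(1-t)^2 .
\]
This is negative at $t=0$ and positive at $t=1$, so it vanishes at some $t\in(0,1)$. There the polynomial is $s^3+\alpha s^2+\beta$ with $\alpha,\beta>0$. It has exactly one real root, which is less than $-\alpha$. The other two roots are thus nonreal with positive real part. The same configuration persists after we increase $r_2$ slightly.

Now add a common number $u>0$ to all $c_i$. By \eqref{eq:jac}, every eigenvalue moves by $-u$. At some $u>0$ a simple nonreal pair crosses the imaginary axis with nonzero speed, while the third eigenvalue is negative. Under these conditions Hopf's theorem \cite{MMc} gives nonconstant periodic orbits for some values of $u$ at or near the crossing.
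\end{proof}

\noindent\textbf{A limiting system.}
We turn to Theorem \ref{th:main}. Fix the number of active agents of each type, and write $\langle w\rangle$ for the average of $w\in\R^N$ over the active agents. Consider
\begin{equation}\label{eq:lim}
\dot w_j=-\lambda_j(e^{w_j}-1)+\Gamma_j\langle w\rangle,\qquad \lambda_j>0,\quad\Gamma_j\in\R,\quad\langle\Gamma\rangle=0 .
\end{equation}
The important feature is that the $\Gamma_j$ can have either sign and any size.

\begin{lemma}\label{le:limit}
Fix a system \eqref{eq:lim} with $n_0\ge2$. In each of the cases (a) and (b), there is a sequence of games whose consumption vector fields, in suitable affine coordinates, converge to \eqref{eq:lim} locally uniformly with all derivatives. In these coordinates $\log\overline c$ is a nonconstant affine function of $\langle w\rangle$.
\end{lemma}

\begin{proof}
Let $\Pi w=\langle w\rangle(1,\dots,1)$, and fix $\Gamma_0>\max_j\Gamma_j$. Note that $-(\Id-\Pi)(\Gamma_0-\Gamma)=\Gamma$. The vector fields below are entire and converge locally uniformly on $\CC^N$, so their derivatives converge too.

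\medskip\noindent\textbf{The case (a):}
For small $u>0$ let $n=n_0$, $\delta=u^3$ and $\theta=(1-u^2)/(1-u^3)$. Then $A=\Id-\Pi+u^2\Pi$ and $\delta A^{-1}=uL_u$, where $L_u=\Pi+u^2(\Id-\Pi)$. Take $c=u^2(\Gamma_0-\Gamma)$ and $r=\lambda$. In the variable $z=Aw/\delta$, equation \eqref{eq:dev} is
\[
\dot z=-\lambda(e^z-1)-A\Big[(\Gamma_0-\Gamma)\frac{e^{uL_uz}-1}{u}\Big].
\]
This tends to \eqref{eq:lim} as $u\to0$, and $\widehat w=u\langle z\rangle$.

It remains to center the game. By \eqref{eq:market}, the condition $b=Ac+\delta r$ is equivalent to
\[
\mu\,(L_u\mu)-\tfrac u2(L_u\mu)^2-\tfrac12L_u(\mu^2)=u(\Gamma_0-\Gamma)+L_u\lambda .
\]
At $u=0$ this reads $\mu_j\langle\mu\rangle-\frac12\langle\mu^2\rangle=\langle\lambda\rangle$. It is solved by $\mu_j\equiv\mu_0:=(2\langle\lambda\rangle)^{1/2}$, and the derivative in $\mu$ at that point is $\mu_0\Id$. The implicit function theorem gives a positive solution for small $u$.

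\medskip\noindent\textbf{The case (b):}
For a large integer $m$ let $n=mn_0$ and $\delta=1+m^{3/2}/\theta$, so that $\kappa=m^{3/2}$. On the active types $A=\Id-\Pi+\Delta\Pi$, with $\Delta=1+\sqrt m$. Lemma \ref{le:passive} applies for large $m$, and we center the game at $c=\lambda$, $r=(\Gamma_0-\Gamma)/\Delta$. As $m\to\infty$ we have $A/\Delta\to\Pi$ and $\Delta/\delta\to0$. Hence
\[
\delta r\big(e^{Aw/\delta}-1\big)\to(\Gamma_0-\Gamma)\langle w\rangle .
\]
Since $A^{-1}\to\Id-\Pi$, equation \eqref{eq:dev} tends to \eqref{eq:lim}. Finally, $\widehat w=\langle w\rangle/m$.
\end{proof}

\noindent\textbf{The response to a quasiperiodic signal.}
Let $\zeta\in\CC^d$ rotate according to $\dot\zeta_l=\ii\omega_l\zeta_l$, and write $\zeta_l=\sqrt{I_l}\,e^{\ii\varphi_l}$. Put
\[
Y(\zeta)=\sum_l(\zeta_l+\bar\zeta_l),\qquad y_0(\zeta)=\dot Y=-2\sum_l\omega_l\sqrt{I_l}\sin\varphi_l ,
\]
where a bar over a complex number denotes conjugation. For $\lambda>0$ and $\alpha\in\R$ define
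\[
F(\zeta)=\int_0^\infty\lambda e^{-\lambda s}\exp\big(\alpha Y(e^{-\ii\omega s}\zeta)\big)\,ds,\qquad \W^{\lambda,\alpha}=\alpha Y-\log F .
\]
Along the rotation, $\dot F=\lambda(e^{\alpha Y}-F)$. Therefore $w=\W^{\lambda,\alpha}(\zeta)$ solves
\begin{equation}\label{eq:resp}
\dot w=-\lambda(e^w-1)+\alpha y_0(\zeta).
\end{equation}
Given $\gamma\in\CC^d$, define a vector field $G^{\lambda,\alpha}$ on $(0,\infty)^d$ by
\[
G_l^{\lambda,\alpha}(I)=\frac1{(2\pi)^d}\int_{\TT^d}2\operatorname{Re}(\gamma_l\bar\zeta_l)\,\W^{\lambda,\alpha}(\zeta)\,d\varphi .
\]

\begin{lemma}\label{le:dense}
Let $\omega$ be as in Theorem \ref{th:main}, suppose that $\operatorname{Im}\gamma_l\ne0$ for all $l$, and let $K'\subset(0,\infty)^d$ be a compact box. Then the finite sums
\[
\sum_jm_jG^{\lambda_j,\alpha_j},\qquad m_j\in\QQ\cap(0,\infty),\qquad\sum_jm_j\alpha_j=0,
\]
are dense in $C^1(K';\R^d)$.
\end{lemma}

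\begin{proof}
Since $\W^{\lambda,-\alpha}(\zeta)=\W^{\lambda,\alpha}(-\zeta)$, we have $G^{\lambda,-\alpha}=-G^{\lambda,\alpha}$. For fixed $\alpha$, we have $F\to e^{\alpha Y}$ locally in $C^1$ as $\lambda\to\infty$, so $G^{\lambda,\alpha}\to0$ in $C^1$. The constraint $\sum_jm_j\alpha_j=0$ can thus be met by adding one negligible term. It suffices to show that the linear span of the $G^{\lambda,\alpha}$ is dense.

Let $\mathcal L$ be a continuous linear functional on $C^1(K';\R^d)$ that annihilates them. For a multi-index $\ba$ put $t_{l,\ba}=\mathcal L(I^{\ba}\be_l)\in\R$, where $\be_l$ is the $l$th unit vector. By the Hahn--Banach theorem, it is enough to prove that $\mathcal L=0$.

\medskip\noindent\textbf{Expansion in $\alpha$:}
We have
\[
F=\sum_{\bu,\bv}\alpha^{|\bu|+|\bv|}F_{\bu,\bv}(\lambda)\,\zeta^{\bu}\bar\zeta^{\bv},\qquad
F_{\bu,\bv}(\lambda)=\frac1{\bu!\,\bv!}\,\frac{\lambda}{\lambda+\ii(\bu-\bv)\cdot\omega}.
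\]
For fixed $\lambda>0$ this is an entire function of $(\alpha\zeta,\alpha\bar\zeta)$, regarded as independent variables, and it equals $1$ at the origin. So for small $\alpha$ the function $\log F$ has an expansion of the same form, convergent in $C^1(K'\times\TT^d)$. Its coefficient $L_{\bu,\bv}(\lambda)$ is a polynomial in the $F_{\bu',\bv'}$ with $\bu'\le\bu$ and $\bv'\le\bv$. For $M\ge2$, the coefficient of $\alpha^{2M-1}$ in $\mathcal L(G^{\lambda,\alpha})=0$ gives
\begin{equation}\label{eq:rat}
\sum_{l=1}^d\ \sum_{|\ba'|=M,\ a'_l\ge1}t_{l,\ba'}\big(\gamma_lL_{\ba',\ba'-\be_l}(\lambda)+\bar\gamma_lL_{\ba'-\be_l,\ba'}(\lambda)\big)=0 .
\end{equation}
This holds for all $\lambda>0$, and hence as an identity of rational functions.

\medskip\noindent\textbf{Residues:}
Fix $\ba$ with all $a_l\ge1$ and with $a_1=p$ an odd prime, and let $M=|\ba|$. For $\bs\in\{-1,1\}^d$ we compute the residue of \eqref{eq:rat} at $\lambda_*=-\ii\,\ba\cdot(\bs\omega)\ne0$.

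By rational independence, $F_{\bu,\bv}$ is singular at $\lambda_*$ only if $\bu-\bv=\bs\ba$. If such a coefficient occurs in a term of \eqref{eq:rat}, then $\bu,\bv\le\ba'$. This forces $\ba\le\ba'$, and so $\ba'=\ba$. It also forces $(u_j,v_j)=(a_j,0)$ where $s_j=1$, and $(u_j,v_j)=(0,a_j)$ where $s_j=-1$. This single coefficient can occur in $L_{\ba,\ba-\be_l}$ only if $s_l=1$, and in $L_{\ba-\be_l,\ba}$ only if $s_l=-1$. It occurs at most linearly, because its degree is $M$ and the total degree is $2M-1$.

Put $z_j=\bar\zeta_j$ if $s_j=1$, and $z_j=\zeta_j$ otherwise. Work with formal series and set $\alpha=1$. The derivative of $\log F$ with respect to $F_{\bu,\bv}$ is $\zeta^\bu\bar\zeta^\bv/F$. The factor multiplying the singular coefficient is therefore the coefficient of $z^{\ba-\be_l}$ in $1/F$. At $\lambda_*$ this factor equals $P_l(\bs\omega)$, where
\[
P_l(\xi)=[z^{\ba-\be_l}]\Big(\sum_{\bn\ge0}\frac{\ba\cdot\xi}{(\ba+\bn)\cdot\xi}\,\frac{z^{\bn}}{\bn!}\Big)^{-1}.
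\]
Each $P_l$ is a rational function of $\xi\in\R^d$ with rational coefficients. The singular coefficient has residue $\lambda_*/\ba!$. Dividing the residue of \eqref{eq:rat} by this number and taking imaginary parts, we get
\begin{equation}\label{eq:lin}
\sum_{l=1}^ds_lP_l(\bs\omega)\,(\operatorname{Im}\gamma_l)\,t_{l,\ba}=0\qquad\text{for all }\bs\in\{-1,1\}^d .
\end{equation}

\medskip\noindent\textbf{The rank of \eqref{eq:lin}:}
We claim that the matrix $(s_lP_l(\bs\omega))_{\bs,l}$ has rank $d$. Its minors are rational functions over $\QQ$, and the $\omega_l$ are algebraically independent. So it suffices to check the claim with $\omega$ replaced by $\be_1$, where all entries are regular. For $\xi=\pm\be_1$, the series being inverted is
\[
\Phi(z_1)e^{z_2+\dots+z_d},\qquad \Phi(z)=\sum_{m\ge0}\phi_mz^m,\qquad\phi_m=\frac{p}{m!\,(p+m)} .
\]
Thus $P_l(\bs\be_1)$ does not depend on $\bs$. It is a nonzero multiple of $[z^{p-1}]\Phi^{-1}$ if $l=1$, and of $[z^p]\Phi^{-1}$ if $l\geq2$.

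The $p$-adic valuation of $\phi_m$ is $1$ for $1\le m\le p-1$, and it is $-1$ for $m=p$. Now $[z^m]\Phi^{-1}$ equals $-\phi_m$ plus an integer combination of products of at least two of $\phi_1,\dots,\phi_{m-1}$. For $m\le p$ these products have valuation at least $2$, so they cannot cancel $\phi_m$. Hence every $P_l(\be_1)$ is nonzero. Since the matrix $(s_l)_{\bs,l}$ has rank $d$, the claim follows.

\medskip\noindent\textbf{Completing the proof:}
We have shown that $t_{l,\ba}=0$ whenever $a_1$ is an odd prime and $a_2,\dots,a_d\ge1$. M\"untz's theorem \cite[Theorem 15.26]{Rudin} says that $1$ and the powers $t^{n_j}$, for increasing positive exponents with $\sum_j1/n_j=\infty$, span a dense subspace of $C[0,b]$. The sum of the reciprocals of the primes diverges. So combinations of the $t^{p-1}$ approximate every continuous function vanishing at $0$. By integration, the $t^p$ span a dense subspace of $C^1[a,b]$ for $0<a<b$. Every monomial in $I$ is a product of functions of one variable, and so it lies in the $C^1(K')$-closure of the span of the $I^\ba$ above. Polynomials are dense in $C^1(K')$, and thus $\mathcal L=0$.
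\end{proof}

We will use the persistence theorem for normally attracting manifolds \cite{Fen,HPS} in the following form. Consider a smooth system $\dot\zeta=\ii\omega\zeta$, $\dot\psi=f(\zeta,\psi)$, with $f(\zeta,0)=0$. Suppose that the solutions of $\dot\psi=D_\psi f(\zeta(\tau),0)\psi$ decay exponentially, uniformly for $\zeta(0)$ in bounded sets. Let $D\subset\CC^d$ be a closed ball. Then every smooth vector field that is sufficiently $C^2$-close to this one near $D\times\{0\}$ has a locally invariant $C^1$ graph over $D$. The graph tends to zero in $C^1$ with the perturbation. Orbits approach it exponentially for as long as they stay in a fixed neighborhood of $D\times\{0\}$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Decrease $\eta$ so that every field within $\eta$ of $V$ points strictly into $K$ along $\partial K$. Fix a compact box $K'\subset(0,\infty)^d$ containing $K$ in its interior. We use $2d+1$ numerous types, which generate $d$ neutral oscillations, and finitely many rare types, which steer their amplitudes.

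\medskip\noindent\textbf{The numerous types:}
Choose distinct $\Lambda_1,\dots,\Lambda_{2d+1}>0$ with $\omega_l\sum_i1/\Lambda_i<\pi/2$ for all $l$, and put $\Lambda_0=\sum_{i\ge1}\Lambda_i$. Define real numbers $\beta_i$ by partial fractions:
\[
1-\sum_{i=1}^{2d+1}\frac{\beta_i}{s+\Lambda_i}=\frac{(s+\Lambda_0)\prod_l(s^2+\omega_l^2)}{\prod_{i\ge1}(s+\Lambda_i)}=:\frac1{\mathcal G(s)} .
\]
The coefficient of $1/s$ at infinity shows that $\sum_i\beta_i=0$. Consider the linear system
\[
\dot z_i=-\Lambda_iz_i+\beta_i\Big(\sum_{i'}z_{i'}+v\Big)
\]
with scalar input $v$. The transfer function from $v$ to $\sum_iz_i$ is $\mathcal G-1$, which has $2d+1$ simple poles. So there are linear coordinates $(\zeta,\zeta_0)\in\CC^d\times\R$ in which
\begin{equation}\label{eq:modes}
\dot\zeta_l=\ii\omega_l\zeta_l+\gamma_lv,\qquad\dot\zeta_0=-\Lambda_0\zeta_0+\gamma_0v,\qquad\sum_iz_i=\zeta_0+y_0(\zeta).
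\end{equation}
For $l\ge1$, the number $\ii\omega_l\gamma_l$ is the residue of $\mathcal G$ at $\ii\omega_l$. Thus $\gamma_l$ is a nonzero real multiple of $\prod_{i\ge1}(\Lambda_i+\ii\omega_l)/(\Lambda_0+\ii\omega_l)$. This quotient has argument in $(0,\pi/2)$, so $\operatorname{Im}\gamma_l\ne0$.

\medskip\noindent\textbf{The rare types:}
By Lemma \ref{le:dense}, choose finitely many triples $(m_j,\lambda_j,\alpha_j)$, with $m_j$ positive and rational, such that
\begin{equation}\label{eq:approx}
\sum_jm_j\alpha_j=0,\qquad\Big\|\sum_jm_jG^{\lambda_j,\alpha_j}-V\Big\|_{C^1(K')}<\frac\eta4 .
\end{equation}
Let $h>0$ be small and rational, and let $D_h=2d+1+h^3\sum_jm_j$. In \eqref{eq:lim}, give the $i$th numerous type the share $1/D_h$ of the active agents, the rate $\Lambda_i$, and $\Gamma_i=D_h\beta_i$. Give the $j$th rare type the share $h^3m_j/D_h$, the rate $\lambda_j$, and $\Gamma_j=D_h\alpha_j/h^2$. The shares are rational, and $\langle\Gamma\rangle=\sum_i\beta_i+h\sum_jm_j\alpha_j=0$.

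Write the coordinates of the numerous types as $h^2z_i$. Then $\langle w\rangle=h^2y/D_h$, where $y=\sum_iz_i+h\sum_jm_jw_j$, and \eqref{eq:lim} becomes
\begin{equation}\label{eq:scaled}
\dot z_i=-\Lambda_i\frac{e^{h^2z_i}-1}{h^2}+\beta_iy,\qquad\dot w_j=-\lambda_j(e^{w_j}-1)+\alpha_jy .
\end{equation}
The dimension of this system does not depend on $h$. For each $h$, Lemma \ref{le:limit} provides a game of the required kind whose vector field, in the coordinates $(z,w)$, is within $h^2$ of \eqref{eq:scaled} in $C^2$ on a fixed large ball. We show that this game works when $h$ is small.

\medskip\noindent\textbf{The invariant manifold:}
By \eqref{eq:modes}, the vector field of the game has the form
\begin{align*}
\dot\zeta_l&=\ii\omega_l\zeta_l+h\gamma_l\sum_jm_jw_j+O(h^2),\\
\dot\zeta_0&=-\Lambda_0\zeta_0+O(h),\\
\dot w_j&=-\lambda_j(e^{w_j}-1)+\alpha_j(\zeta_0+y_0(\zeta))+O(h),
\end{align*}
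with errors in $C^2$. Write $\W_j=\W^{\lambda_j,\alpha_j}$. By \eqref{eq:resp}, the graph $\{\zeta_0=0,\ w_j=\W_j(\zeta)\}$ is invariant at $h=0$. In the normal coordinates $\psi=(\zeta_0,(w_j-\W_j(\zeta))_j)$, the linearization is triangular, with diagonal entries $-\Lambda_0$ and $-\lambda_je^{\W_j(\zeta)}$. So the persistence theorem applies, on a ball $D$ whose interior contains $\{I\in K'\}$. On the resulting graph, $\zeta_0=o(1)$ and $w_j=\W_j(\zeta)+o(1)$ in $C^1$ as $h\to0$. The flow on it satisfies, in $C^1(K'\times\TT^d)$,
\[
\dot I=h\big(H(I,\varphi)+o(1)\big),\qquad\dot\varphi=\omega+O(h),\qquad H_l=2\operatorname{Re}(\gamma_l\bar\zeta_l)\sum_jm_j\W_j(\zeta).
\]

\medskip\noindent\textbf{Completing the proof:}
The mean of $H$ over $\varphi$ is $H^0=\sum_jm_jG^{\lambda_j,\alpha_j}$. Approximate $H-H^0$ within $\eta/4$ in $C^1$ by a trigonometric polynomial in $\varphi$ with smooth coefficients and zero mean. By rational independence, this polynomial equals $\omega\cdot\partial_\varphi\chi$ for a smooth function $\chi$, which does not depend on $h$. Put $\tilde I=I-h\chi(I,\varphi)$. For small $h$ the pair $(\tilde I,\varphi)$ is a coordinate system, and
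\[
\dot{\tilde I}=h\big(H-\omega\cdot\partial_\varphi\chi+o(1)\big)\quad\text{in }C^1 .
\]
Let $\M$ be the part of the graph where $\tilde I\in K$, and rename $\tilde I$ as $I$. By \eqref{eq:approx}, property (2) holds for small $h$. The flow points strictly inward along $\partial\M$, so $\M$ is forward invariant. By continuity, $\dot I$ also points inward at nearby points of $\R^N$. Together with the normal attraction, this keeps orbits that start near $\M$ close to it, and gives (1). Finally, $\log\overline c$ is a nonconstant affine function of $y$, and $y=y_0(\zeta)+o(1)$ on $\M$. This gives (3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:chaos}]
For (i), take $d=1$, $K=[1,3]$ and $V(I)=2-I$. For small $\eta$, the function $dI/d\varphi=h(V+R)/(\omega+S)$ has negative derivative in $I$. The return map to $\{\varphi=0\}$ is then a contraction of $K$. So $\M$ contains one periodic orbit, and this is its only nonempty compact fully invariant subset. By (1), it is the limit set of every orbit starting near $\M$. By (3), $\overline c$ is not constant on it. Since $c_0=e^{x(T)}$, the claim follows.

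For (ii), take $d=3$. Realize Smale's horseshoe as the time-one map of a compactly supported, $1$-periodic planar vector field. There are then a square $Q$ and disjoint closed horizontal strips $Q_0,Q_1\subset Q$ that are mapped onto vertical strips. These lie strictly between the lateral sides of $Q$ and end strictly above and below $Q$. Let $V$ be the suspended field on a solid torus inside $K$, extended so as to point inward on $\partial K$.

For small $\eta$, the return map of the flow on $\M$ is defined and continuous on $Q\times\TT^3$. Its return times lie in $[1/(2h),2/h]$, and its planar component is uniformly close to the horseshoe map. Call a path in $Q\times\TT^3$ \emph{crossing} if it joins the bottom to the top. For each $j\in\{0,1\}$, every crossing path has a subpath in $Q_j\times\TT^3$ whose image is a crossing path. Intersecting nested parameter intervals, we find that every binary sequence is the itinerary of an orbit. The section is transverse and the strips are disjoint, so orbits that stay within a fixed small distance of each other have the same itinerary. There are thus $2^m$ uniformly separated orbit segments of length $2m/h$, and the entropy is positive.
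\end{proof}

\section{The mean field game}\label{se:mfg}

The examples do not depend on an agent's influence on the population averages. To see this, let the type $(X_0,\delta,\theta,k,\epsilon,\mu,\sigma)$ of a representative agent be a random vector with finitely many values, independent of $B$, and let $\nu=0$. Her wealth solves \eqref{eq:wealth}. She maximizes \eqref{eq:J}, with $\overline X$ and $\overline c$ treated as given processes adapted to the filtration $(\mathcal F^B_t)$ of $B$. We use the equilibrium notion of \cite[Section 3]{LS}.

\begin{definition}
A \emph{strong mean field equilibrium} consists of a constant portfolio and a continuous deterministic consumption rate for each type, which are optimal given
\[
\overline X_t=\exp\E[\log X_t\,|\,\mathcal F^B_t],\qquad\overline c_t=\exp\E[\log c_t].
\]
\end{definition}

\begin{theorem}
Consider an $n$-agent game with $\nu_i=0$ for all $i$, and let the law of the type be its empirical type distribution. For every $T$, the mean field game has a unique strong equilibrium, and each type uses the same strategy as in the $n$-agent game. In particular, the examples of Theorem \ref{th:main}, Corollary \ref{co:chaos} and Theorem \ref{th:three} also occur in mean field games with finitely many types.
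\end{theorem}

\begin{proof}
For strategies of the stated form, $\overline X$ and $\overline c$ are the weighted geometric averages over the types. The best response argument in the proof of Theorem \ref{th:eq} applies with the factor $1-\theta/n$ replaced by $1$, so that $\tilde p=p$. It shows that the strong equilibria are characterized by \eqref{eq:foc} and \eqref{eq:f}, with hats denoting expectations over the type. When $\nu=0$, these equations and the constants \eqref{eq:b} involve the population only through its type distribution. They are thus the equations of the $n$-agent game, whose unique solution is constant on types.
\end{proof}

\section{Discussion of the equilibrium}\label{se:disc}

Equation \eqref{eq:ode} explains why the solution in \cite{LS} is so simple. Relative consumption contributes a term that is diagonal in the variables $x$. Running relative wealth contributes a term that is diagonal in the variables $Ax$. Each term is stabilizing, and either one alone leaves a decoupled system. Under competition the two coordinate systems differ, and the sum \eqref{eq:jac} of two stable matrices need not be stable.

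The separation of investment from consumption is robust, since \eqref{eq:pi} does not involve $k$. The interpretation in \cite[Section 4]{LS} of a competitor as a lone investor with an effective risk tolerance does not extend to our examples. A lone investor with objective \eqref{eq:J} has a monotone consumption rate, whatever her parameters. The departure from the setting of \cite{LS} can be slight in either of two senses. In case (a), the drifts of all stocks tend to a common value as $u\to0$, so the market is arbitrarily close to a single stock. In case (b), the ratio of an active agent's utility flow from wealth to her utility flow from consumption is $k_ie^{(Ax)_i/\delta_i}/e^{x_i}$. On $\M$ this ratio can be made arbitrarily small by taking $m$ large in Lemma \ref{le:limit}.

We next return to the original preferences, with $k=0$, and change only the horizon. Replace $T$ by an exponential time of rate $q$, independent of the Brownian motions. Strategies are now defined on $[0,\infty)$, are adapted to the Brownian filtration, and are admissible on each bounded interval.

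\begin{corollary}\label{co:random}
Let $q>0$, and fix three pairs $(\delta_i,\theta_i)$ as in Theorem \ref{th:three}. For all large $n$, there is a game with $k=0$ and an exponential horizon of rate $q$, whose only competitive agents are three with these parameters, that has a continuum of strong equilibria. In each of them the vector of consumption rates is periodic and nonconstant.
\end{corollary}

\begin{proof}
Integrating out the horizon, we find the payoff
\[
\E\int_0^\infty e^{-qt}\Big(U\big(c^i_t\,\overline c_t^{\,-\theta_i}Z^i_t;\delta_i\big)+q\epsilon_iU(Z^i_t;\delta_i)\Big)dt .
\]
The relevant differential equation is that of \eqref{eq:ode}, with $k$ replaced by $q\epsilon$ and $b$ by $b+q\delta$. Take $(c,r)$ from the proof of Theorem \ref{th:three}. Apply Lemma \ref{le:passive} with each $\tilde b_i$ lowered by $q\delta_i$ from its value at the end of that lemma's proof. Put $q\epsilon_i=r_ie^{-(Ax^*)_i/\delta_i}$ for the three active agents. For the others keep $\epsilon_*=c_*^{-1/\delta_*}$. The two new terms in their equation cancel at $x_i=\log c_*$, so this constant is still a solution. We thus obtain \eqref{eq:dev} again, and hence a nonconstant periodic solution $x$.

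For $s\in\R$ let $c_t=e^{x(s-t)}$, and let $\pi$ solve \eqref{eq:pi}. Repeat the verification in Theorem \ref{th:eq} with $\Xi_t=e^{-qt}f(t)Z_t^p$. Its drift rate $-(c_i+r)$ is negative and bounded away from zero, so $\E\int_0^\infty(c_i+r)\Xi\,dt=\Xi_0$, and the payoff is finite. For any deviation, the supermartingale property gives $\E\int_0^\infty(\tilde c+r)\Xi Q\,dt\le\Xi_0$. As in \eqref{eq:gain}, no deviation is profitable. Values of $s$ that are distinct modulo the minimal period give distinct equilibria.
\end{proof}

We close with the limits of these results. Uniqueness in Theorem \ref{th:eq} is within the strong class, as in \cite{LS}. The games of Theorem \ref{th:main} have perfectly correlated stocks and large populations, their risk tolerance is close to $0$ or very large, and the fluctuations of $\log\overline c$ are small. They show that no general monotonicity or turnpike theorem holds for \eqref{eq:J}, and they are not meant as calibrated models. The realization is approximate and concerns the amplitudes of the cycles. We prove nonconvergence for an open set of terminal weights, but chaotic itineraries only for particular ones. Theorem \ref{th:three} allows moderate preferences, but we do not determine the stability of its periodic orbits.

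\end{document}
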